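\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ln}{\mathcal{L}(\X^n)}
\newcommand{\Lc}{\mathcal{L}(\mathcal{N}^n)}
\newcommand{\Lf}{\bar{\mathcal{L}}(\X^{\N})}
\newcommand{\Pol}{\V(\Sigma_{\X})}
\newcommand{\Poln}[1][n]{\V^{#1}(\Sigma_{\X})}
\newcommand{\In}{I_{\mathcal{P}_n}}
\newcommand{\Iall}{I_{\mathcal{P}}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Hy}{\mathrm{H}}
\newcommand{\ind}{\mathbb{I}}
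\DeclareMathOperator{\posi}{posi}
\DeclareMathOperator{\Span}{span}

\title{A short proof of the representation theorem\\ for exchangeable choice functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the de Finetti-type representation theorem for countably exchangeable choice functions and sets of desirable gambles.
It uses a single linear map, which turns every finite sequence of outcomes into a monomial, and it assumes no earlier result on exchangeability, indifference or Bernstein polynomials.
The finite representation theorems are by-products.
We also correct the formula for the representing choice function in the original statement.
\end{abstract}

\noindent\textbf{Keywords:} Choice functions; exchangeability; representation; indifference; desirability.

\section{Introduction}

The aim of this paper is to simplify the proof of the Countable Representation Theorem of \citet[Theorem~19]{vancamp2017}.\footnote{All numbers and comments concerning that paper refer to its arXiv version of March 2017.}
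According to that theorem, an exchangeable choice function for an infinite sequence of variables corresponds to a unique choice function on the polynomials on a simplex, and each of the two is coherent precisely when the other one is.

A choice function records which options in a finite set a subject does not reject.
\citet{seidenfeld2010} axiomatised such functions in a way that leaves room for incomparable options.
\citet{vancamp2018} adapted the axioms to ordered linear spaces, and described indifference by passing to a quotient space.

Exchangeability is indifference to the order of the observations.
The representation theorem of \citet{finetti1937} was extended to lower previsions by \citet{cooman2009}, to sets of desirable gambles by \citet{cooman2012}, and to partial exchangeability by \citet{debock2016}.
The proofs in this line of work go through count vectors.
For choice functions, \citet{vancamp2017} symmetrise gambles, identify a quotient space with the gambles on count vectors, move from there to polynomials of bounded degree, and then assemble the resulting models over all sequence lengths.
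This takes twelve propositions, a lemma and two finite representation theorems, on top of the quotient theory of \citet{vancamp2018}.

Our proof rests on two observations.
First, the coherence axioms can be phrased so that they pass, all at once and in both directions, through any linear surjection that maps the positive options onto the positive options.
Second, the map that sends the indicator of $(x_1,\dots,x_n)$ to $\theta_{x_1}\cdots\theta_{x_n}$ is such a surjection, and a comparison of coefficients shows that its kernel is the set of indifferent gambles.
We apply the first observation once, to the whole infinite sequence.
There is no need for symmetrisation, hypergeometric distributions or an ordering of the quotient space, nor for any result on marginalising or assembling choice functions.

What we contribute is this route; the objects on it are known.
The map is the multinomial expectation of \citet{cooman2009}, and its properties in Prop.~\ref{prop:finite} are implicit in \citet{cooman2012}.
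Comparing coefficients is the usual way to see that Bernstein polynomials are linearly independent.
For two outcomes and integer coefficients, Prop.~\ref{prop:countable} is essentially the description of the dimension group of Pascal's triangle by \citet{renault1980}.
Finally, Prop.~\ref{prop:transfer} has the same content as the quotient representation of \citet{vancamp2018}, and we prove it afresh.

Sec.~\ref{sec:choice} contains the definitions and the first observation, and Sec.~\ref{sec:finite} contains the second.
In Sec.~\ref{sec:countable} we obtain the theorem, and show that one formula in its original statement is false as printed and how to amend it.
The Appendix contains all the proofs.

\section{Choice functions and indifference}
\label{sec:choice}

The definitions below are those used by \citet{vancamp2017}.
Let $\V$ be a real linear space of \emph{options}, ordered by a proper convex cone.
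We denote the non-zero elements of this cone by $\V_{\succ0}$ and call them \emph{positive}; $u\prec v$ means that $v-u\in\V_{\succ0}$.
A \emph{gamble} is a bounded real function, and it is positive if it is non-negative and non-zero.
We write $\posi$ for the set of all non-empty finite linear combinations with strictly positive coefficients, and $\Q(\V)$ for the set of all \emph{option sets}, the non-empty finite subsets of $\V$.

A \emph{choice function} $C$ on $\V$ assigns a subset $C(O)\subseteq O$ to every option set $O$.
It is \emph{coherent} if the following hold for all option sets $O,O_1,O_2$, all options $u,v$ and all real $\lambda>0$:
\begin{enumerate}[noitemsep,leftmargin=3.2em]
\item[C$_1$.] $C(O)\neq\emptyset$;
\item[C$_2$.] $u\prec v$ implies $C(\{u,v\})=\{v\}$;
\item[C$_{3a}$.] $C(O_2)\subseteq O_2\setminus O_1$ and $O_1\subseteq O_2\subseteq O$ imply $C(O)\subseteq O\setminus O_1$;
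\item[C$_{3b}$.] $C(O_2)\subseteq O_1$ and $O\subseteq O_2\setminus O_1$ imply $C(O_2\setminus O)\subseteq O_1$;
\item[C$_4$.] $O_1\subseteq C(O_2)$ implies $\lambda O_1\subseteq C(\lambda O_2)$ and $O_1+\{u\}\subseteq C(O_2+\{u\})$.
\end{enumerate}
A \emph{set of desirable options} $D\subseteq\V$ is \emph{coherent} if $0\notin D$, $\V_{\succ0}\subseteq D$, and $D$ is closed under addition and under multiplication by reals $\lambda>0$.

A \emph{coherent set of indifferent options} is a linear subspace $I$ of $\V$ that contains no positive option.
A choice function $C$ is \emph{compatible} with $I$ if there is a choice function $C'$ on $\V/I$ such that $C(O)=\{u\in O: u+I\in C'(O/I)\}$ for all option sets $O$, where $O/I\coloneqq\{u+I:u\in O\}$.
A set $D$ is \emph{compatible} with $I$ if $D+I\subseteq D$.

Set differences do not commute with maps that fail to be injective, whereas unions do.
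We therefore rewrite the axioms without differences, one option at a time.
Conditions E$_{3a}$ and E$_{3b}$ below are versions of the familiar Chernoff and Aizerman conditions.

\begin{lemma}\label{lem:axioms}
A choice function $C$ on $\V$ is coherent if and only if, for all $A,B\in\Q(\V)$, $u\in A$, $v\in\V$, $w\in\V_{\succ0}$ and $\lambda>0$:
\begin{enumerate}[noitemsep,leftmargin=3.2em]
\item[\upshape E$_1$.] some element of $A$ belongs to $C(A)$;
\item[\upshape E$_2$.] $v+w\in C(\{v,v+w\})$ and $v\notin C(\{v,v+w\})$;
\item[\upshape E$_{3a}$.] if $u\in C(A\cup B)$, then $u\in C(A)$;
\item[\upshape E$_{3b}$.] if $u\in C(A)$ and no element of $B$ belongs to $C(A\cup B)$, then $u\in C(A\cup B)$;
\item[\upshape E$_4$.] if $u\in C(A)$, then $\lambda u+v\in C(\lambda A+\{v\})$.
\end{enumerate}
\end{lemma}

\begin{definition}
A linear map $\phi\colon\V\to\W$ between ordered linear spaces is a \emph{reduction} if $\phi(\V)=\W$ and $\phi(\V_{\succ0})=\W_{\succ0}$.
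\end{definition}

Because $0\notin\W_{\succ0}$, the kernel of a reduction is a coherent set of indifferent options.

\begin{proposition}[Transfer]\label{prop:transfer}
Let $\phi\colon\V\to\W$ be a reduction with kernel $I$.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item A choice function $C$ on $\V$ is compatible with $I$ if and only if some choice function $\tilde C$ on $\W$ satisfies
\begin{equation}\label{eq:transfer}
u\in C(O)\Leftrightarrow\phi(u)\in\tilde C(\phi(O))
\quad\text{for all $O\in\Q(\V)$ and $u\in O$.}
\end{equation}
Such a $\tilde C$ is uniquely determined by $\tilde C(\phi(O))=\phi(C(O))$, and it is coherent if and only if $C$ is.
\item A set $D\subseteq\V$ is compatible with $I$ if and only if $D=\phi^{-1}(\tilde D)$ for some $\tilde D\subseteq\W$.
Such a $\tilde D$ equals $\phi(D)$, and it is coherent if and only if $D$ is.
\end{enumerate}
\end{proposition}

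It remains to find a reduction whose kernel expresses exchangeability.

\section{Finite sequences}
\label{sec:finite}

From here on, the variables take their values in a non-empty finite set $\X$.\footnote{Finiteness is tacit in \citet{vancamp2017}, whose sums and polynomials presuppose it, and explicit in \citet{cooman2012}.}
Fix $n$ in $\N=\{1,2,\dots\}$, and let $\Ln$ be the space of gambles on $\X^n$.
It has as a basis the indicators $\ind_x$ of the sequences $x\in\X^n$.
A permutation $\pi$ in the symmetric group $\mathcal{P}_n$ acts on sequences by $(\pi x)_k\coloneqq x_{\pi(k)}$ and on gambles by $(\pi^tf)(x)\coloneqq f(\pi x)$.
We write $[x]$ for the orbit of $x$.
A choice function on $\Ln$, or a subset of $\Ln$, is \emph{exchangeable} if it is compatible with
\[
\In\coloneqq\Span\{f-\pi^tf: f\in\Ln,\ \pi\in\mathcal{P}_n\}.
\]

\subsection{From sequences to monomials}

Let $\Sigma_\X\coloneqq\{\theta\in\R^\X:\theta\geq0,\ \sum_{z\in\X}\theta_z=1\}$, and let $\Poln$ consist of the restrictions to $\Sigma_\X$ of the polynomials of degree at most $n$.
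With a sequence $x$ of length $k\geq0$ we associate the monomial $\theta^x\coloneqq\theta_{x_1}\cdots\theta_{x_k}$.
Multiplying by $(\sum_{z\in\X}\theta_z)^{n-k}=1$ shows that, on $\Sigma_\X$,
\begin{equation}\label{eq:raise}
\theta^x=\sum_{y\in\X^{n-k}}\theta^{(x,y)}
\quad\text{for all $x\in\X^k$ and $0\leq k\leq n$.}
\end{equation}

The positive elements of $\Poln$ are by definition those in the positive hull of the Bernstein basis polynomials of degree $n$.
These polynomials are the monomials of degree $n$ multiplied by multinomial coefficients, so
\[
\Poln_{\succ0}=\posi\{\theta^x:x\in\X^n\}.
\]
Every element of this set is strictly positive at the barycentre of $\Sigma_\X$, so together with $0$ it is a proper cone.
The \emph{multinomial expectation} is the linear map
\[
\M_n\colon\Ln\to\Poln\colon f\mapsto\sum_{x\in\X^n}f(x)\,\theta^x .
\]

\begin{proposition}\label{prop:finite}
The map $\M_n$ is a reduction.
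Moreover, for any $f$ in $\Ln$ the following are equivalent: {\upshape(a)}~$f\in\In$; {\upshape(b)}~$\M_n(f)=0$; {\upshape(c)}~$\sum_{y\in[x]}f(y)=0$ for all $x\in\X^n$.
\end{proposition}

\subsection{Finite representation}

The finite representation theorems of \citet[Theorems~7 and~11]{vancamp2017} now come at almost no cost, although we will not need them.
Identify each orbit with its count vector, and denote the set of these by $\mathcal{N}^n$.
Let $\Hy_n\colon\Ln\to\Lc$ send a gamble to its averages over the orbits.

\begin{corollary}[Finite Representation]\label{cor:finite}
Both $\M_n$ and $\Hy_n$ are reductions with kernel $\In$.
Hence Prop.~\ref{prop:transfer} represents the exchangeable choice functions and sets of desirable gambles on $\Ln$ uniquely, and with equivalence of coherence, both on $\Poln$ and on $\Lc$.
\end{corollary}

\section{Countable sequences}
\label{sec:countable}

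\subsection{One map for all lengths}

We regard a gamble on $\X^n$ as a gamble on $\X^\N$ that depends only on the first $n$ coordinates.
The options are now the \emph{gambles of finite structure}, and the indifferent ones are those that are indifferent at some finite length:
\[
\Lf\coloneqq\bigcup_{n\in\N}\Ln
\quad\text{and}\quad
\Iall\coloneqq\bigcup_{n\in\N}\In .
\]
A choice function $C$ on $\Lf$, or a set $D\subseteq\Lf$, is \emph{exchangeable} if it is compatible with $\Iall$.
The \emph{marginal} $C_n$ is the restriction of $C$ to $\Q(\Ln)$, and similarly $D_n\coloneqq D\cap\Ln$.

The representation lives on $\Pol\coloneqq\bigcup_{n\in\N}\Poln$, ordered by the positive hull of the Bernstein basis polynomials of all degrees:
\[
\Pol_{\succ0}=\posi\{\theta^x:x\in\X^n,\ n\in\N\}.
\]
Evaluation at the barycentre again shows that this yields a proper cone.

\begin{proposition}\label{prop:countable}
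The maps $\M_n$ are the restrictions of a single map $\M\colon\Lf\to\Pol$, which is a reduction with kernel $\Iall$.
\end{proposition}

\begin{center}
\begin{tikzpicture}
\node (a) at (0,1.4) {$\Ln$};
\node (b) at (4,1.4) {$\Poln$};
\node (c) at (0,0) {$\Lf$};
\node (d) at (4,0) {$\Pol$};
\draw[->] (a) -- node[above] {$\M_n$} (b);
\draw[->] (c) -- node[above] {$\M$} (d);
\draw[dashed,->] (a) -- (c);
\draw[dashed,->] (b) -- (d);
\end{tikzpicture}
\end{center}
The dashed arrows in this commuting diagram are inclusions.
We apply Prop.~\ref{prop:transfer} to the bottom row only.

\subsection{The representation theorem}

To state the result in its original notation, let $\tilde\M_n\colon\Ln/\In\to\Poln$ be the bijection that $\M_n$ induces by Prop.~\ref{prop:finite}.

\begin{theorem}[Countable Representation]\label{thm:main}
\leavevmode
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
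\item A choice function $C$ on $\Lf$ is exchangeable if and only if some choice function $\tilde C$ on $\Pol$ satisfies
\begin{equation}\label{eq:main}
C_n(O)=\{f\in O:\M_n(f)\in\tilde C(\M_n(O))\}
\quad\text{for all $n\in\N$ and $O\in\Q(\Ln)$.}
\end{equation}
Such a $\tilde C$ is unique.
The rule $\tilde C_n(\M_n(O))\coloneqq\M_n(C_n(O))$ then defines a choice function $\tilde C_n$ on $\Poln$, and
\begin{equation}\label{eq:formula}
\tilde C(A)=\tilde C_n(A)
\quad\text{for all $A\in\Q(\Pol)$ and all $n$ such that $A\subseteq\Poln$.}
\end{equation}
Moreover, $\tilde C$ is coherent if and only if $C$ is.
\item A set $D\subseteq\Lf$ is exchangeable if and only if some $\tilde D\subseteq\Pol$ satisfies $D_n=\bigcup\tilde\M_n^{-1}(\tilde D\cap\Poln)$ for all $n\in\N$.
Such a $\tilde D$ is unique, it equals $\bigcup_{n\in\N}\M_n(D_n)$, and it is coherent if and only if $D$ is.
\end{enumerate}
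\end{theorem}

\subsection{The formula for the representing choice function}

Theorem~\ref{thm:main} departs from the original in one place.
Instead of Eq.~\eqref{eq:formula}, \citet{vancamp2017} have
\begin{equation}\label{eq:printed}
\tilde C(A)=\bigcup_{n\in\N}\tilde C_n(A\cap\Poln),
\quad\text{with $\tilde C_n(\emptyset)\coloneqq\emptyset$.}
\end{equation}
This cannot hold in general.
Take $\X=\{a,b\}$, $h\coloneqq\theta_a\theta_b$ and $A\coloneqq\{0,h\}$, and let $C$ be coherent and exchangeable.
Such $C$ exist: let $\tilde C$ select the polynomials with the largest value at the barycentre, and define $C$ by Eq.~\eqref{eq:transfer} with $\phi=\M$.
Since $h$ is positive, C$_2$ gives $\tilde C(A)=\{h\}$.
But $h$ is not affine on $\Sigma_\X$, so $A\cap\Poln[1]=\{0\}$, and by C$_1$ the right-hand side of Eq.~\eqref{eq:printed} contains $0$.

The union should therefore run only over those $n$ for which $A\subseteq\Poln$.
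Eq.~\eqref{eq:formula} says that every one of the remaining terms equals $\tilde C(A)$.

\section{Conclusion}

The representation of exchangeable choice functions comes down to two elementary facts about monomials.
Their degree can be raised on the simplex, by Eq.~\eqref{eq:raise}, and two sequences give the same monomial exactly when one is a rearrangement of the other.
These make $\M$ a reduction whose kernel is the set of indifferent gambles.
Coherence then takes care of itself, because the axioms only ask which options are chosen from sets built by unions and linear operations.

Prop.~\ref{prop:transfer} makes no reference to permutations.
It may therefore also be of use for other symmetry assessments, such as the partial exchangeability of \citet{debock2016}, where the only task left would be to identify a suitable reduction.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:axioms}]
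E$_1$ and E$_2$ restate C$_1$ and C$_2$.
E$_4$ is C$_4$ read one element at a time, with the scaling and the translation performed in succession.
C$_{3a}$ says that options rejected from a set are rejected from all its supersets, which is the contrapositive of E$_{3a}$.
It remains to compare C$_{3b}$ and E$_{3b}$, and we may assume C$_1$ when doing so.

Assume C$_{3b}$, and let $B\cap C(A\cup B)=\emptyset$.
We need $C(A)\subseteq C(A\cup B)$.
This is trivial if $B\subseteq A$, and otherwise it is C$_{3b}$ with $O_2\coloneqq A\cup B$, $O_1\coloneqq C(O_2)$ and $O\coloneqq B\setminus A$.

Conversely, assume E$_{3b}$, and let $C(O_2)\subseteq O_1$ and $O\subseteq O_2\setminus O_1$.
Then $O$ is disjoint from $C(O_2)$, so $A\coloneqq O_2\setminus O$ is non-empty.
E$_{3b}$ with $B\coloneqq O$ gives $C(O_2\setminus O)\subseteq C(O_2)\subseteq O_1$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:transfer}]
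(i) The map $u+I\mapsto\phi(u)$ is a bijection from $\V/I$ to $\W$.
After relabelling by this bijection, the definition of compatibility reads as Eq.~\eqref{eq:transfer}.
That equation and the inclusion $\tilde C(\phi(O))\subseteq\phi(O)$ give $\tilde C(\phi(O))=\phi(C(O))$.
This determines $\tilde C$, because every option set in $\W$ has the form $\phi(O)$.

For coherence, fix data $(A,B,u,v,w,\lambda)$ as in Lemma~\ref{lem:axioms}.
Each of E$_1$--E$_4$ is a Boolean combination of statements `$s\in C(S)$', where $s\in S$ and $S$ is one of
\[
A,\qquad A\cup B,\qquad\{v,v+w\},\qquad\lambda A+\{v\}.
\]
By Eq.~\eqref{eq:transfer}, such a statement is equivalent to `$\phi(s)\in\tilde C(\phi(S))$', and $\phi$ commutes with unions and linear operations.
For instance, no element of $B$ belongs to $C(A\cup B)$ if and only if no element of $\phi(B)$ belongs to $\tilde C(\phi(A)\cup\phi(B))$.
So each condition holds for $C$ and the given data if and only if it holds for $\tilde C$ and the data
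\[
(\phi(A),\phi(B),\phi(u),\phi(v),\phi(w),\lambda).
\]
Since $\phi(\V)=\W$ and $\phi(\V_{\succ0})=\W_{\succ0}$, these images range over exactly the data that Lemma~\ref{lem:axioms} allows in $\W$.
Hence $C$ is coherent if and only if $\tilde C$ is.

(ii) The inclusion $D+I\subseteq D$ says that $D$ is a union of fibres of $\phi$, that is, $D=\phi^{-1}(\tilde D)$ for some $\tilde D\subseteq\W$.
Surjectivity forces $\tilde D=\phi(D)$.
The coherence conditions concern only the membership of $0$, $w$, $u$, $v$, $\lambda u$ and $u+v$, for $u,v\in\V$, $w\in\V_{\succ0}$ and $\lambda>0$.
As $s\in D\Leftrightarrow\phi(s)\in\tilde D$ for all $s\in\V$, they transfer in both directions just as in (i).
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:finite}]
We have $\M_n(\ind_x)=\theta^x$ for all $x\in\X^n$.
These monomials span $\Poln$ by Eq.~\eqref{eq:raise}, so $\M_n$ is surjective.
It also maps $\posi\{\ind_x:x\in\X^n\}$, the set of positive gambles, onto $\posi\{\theta^x:x\in\X^n\}$.
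So it is a reduction.

(a)$\Rightarrow$(b).
Since $\theta^{\pi x}=\theta^x$, we have $\M_n(\pi^tg)=\M_n(g)$ for all gambles $g$ and permutations $\pi$.

(b)$\Rightarrow$(c).
The polynomial $\sum_{y\in\X^n}f(y)\theta^y$ on $\R^\X$ is homogeneous and vanishes on $\Sigma_\X$.
It therefore vanishes on the open positive orthant, so all its coefficients are zero.
The coefficient of $\theta^x$ is $\sum_{y\in[x]}f(y)$.

(c)$\Rightarrow$(a).
Choose one sequence in each orbit, and let $\hat x$ be the one chosen in $[x]$.
By (c), $\sum_xf(x)\ind_{\hat x}=0$, so $f=\sum_xf(x)(\ind_x-\ind_{\hat x})$.
This belongs to $\In$, because $\ind_{\hat x}=\pi^t\ind_x$ for any $\pi$ such that $\pi\hat x=x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
For $\M_n$ this is Prop.~\ref{prop:finite}, whose condition (c) also shows that $\Hy_n$ has kernel $\In$.
The map $\Hy_n$ sends positive gambles to positive gambles.
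Every $r$ in $\Lc$ is the image of the gamble $x\mapsto r([x])$, which is positive when $r$ is.
So $\Hy_n$ is a reduction.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:countable}]
For $k\leq n$ and $x\in\X^k$, we have $\ind_x=\sum_{y\in\X^{n-k}}\ind_{(x,y)}$, so Eq.~\eqref{eq:raise} gives $\M_n(\ind_x)=\theta^x=\M_k(\ind_x)$.
Hence the $\M_n$ have a common linear extension $\M$.
Its range and kernel are the unions of their ranges and kernels, which are $\Pol$ and $\Iall$ by Prop.~\ref{prop:finite}.
The positive gambles of finite structure form the positive hull of the $\ind_x$ with $x\in\X^n$ and $n\in\N$.
So $\M$ maps them onto the positive hull of the corresponding $\theta^x$, which is $\Pol_{\succ0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Prop.~\ref{prop:countable}, we may apply Prop.~\ref{prop:transfer} with $\phi=\M$ and $I=\Iall$.

(i) Every option set in $\Lf$ is included in some $\Ln$, so Eq.~\eqref{eq:main} is Eq.~\eqref{eq:transfer}.
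This gives the characterisation of exchangeability, the uniqueness, and the equivalence of coherence.
If $A$ is an option set in $\Poln$, then $A=\M_n(O)$ for some $O\in\Q(\Ln)$, and $\tilde C(A)=\M(C(O))=\M_n(C_n(O))$ for every such $O$.
So $\tilde C_n$ is well defined, and Eq.~\eqref{eq:formula} holds.

(ii) By definition, $\bigcup\tilde\M_n^{-1}(\tilde D\cap\Poln)=\{f\in\Ln:\M(f)\in\tilde D\}$.
The stated equalities for all $n$ therefore amount to $D=\M^{-1}(\tilde D)$.
All claims now follow from Prop.~\ref{prop:transfer}(ii), since $\M(D)=\bigcup_{n\in\N}\M_n(D_n)$.
\end{proof}

\end{document}
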